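# Optimal Metropolis-Hastings Acceptance for Arbitrary Group Actions and Overlapping Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

A group move proposes the next state of a Markov chain by applying a random transformation to the current state. Shariff, György and Szepesvári (2015) gave a reversible acceptance rule for finite mixtures of such moves, assuming proper actions, a common relatively invariant measure, and negligible intersections between the groups. We remove all three assumptions and strengthen the conclusion from reversibility to optimality. For countably many second countable locally compact groups acting measurably on a standard Borel space, we express in terms of Haar integrals the rule that dominates every other reversible rule in the Peskun order. The main step is a rigidity theorem: where the orbits of two unrelated groups overlap, their natural measures differ only by a constant. For smooth actions, a local normalization removes these constants. We also give an example in which the optimal rule has a spectral gap exponentially larger than that of the standard involutive rule.

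## 1 INTRODUCTION

The Metropolis-Hastings (MH) algorithm corrects a proposal kernel by rejecting some of its moves. Many acceptance rules make the chain reversible for a given target, and one of them accepts every move at least as often as all the others (Peskun, 1973; Tierney, 1998). This best rule is defined by a Radon-Nikodym derivative on pairs of states. If the proposals have densities with respect to one fixed measure, the derivative is the familiar Hastings ratio. Otherwise, finding it is a separate problem.

Shariff, György and Szepesvári (2015), henceforth SGS, solved this problem for one group acting properly, and gave a reversible rule for mixtures of such groups. Since then, involutive MCMC has made it routine to find *some* reversible rule without their assumptions. That rule, however, can reject almost every move that the best rule accepts.

In this paper we find the best rule in general. Isotropy subgroups may be non-compact and non-unimodular, and orbits may be dense. The groups need not lie in a common group or share a reference measure, and their orbits may intersect in any way. For a single group, the target is completely arbitrary. Our standing conventions are that groups are second countable and the state space is standard Borel. SGS do not state these countability conditions, which hold in all their examples.

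Section 2 motivates the problem and reviews earlier work. Section 3 gives the algorithms and main theorems. Sections 4 and 5 apply them to factored targets and to simultaneous localization and mapping (SLAM). Section 6 compares them with the involutive rule, and Section 7 concludes. Proofs are in the supplementary material.

## 2 MOTIVATION AND PROBLEM STATEMENT

Consider a model with parameter $w=(u,v)\in\mathbb R^2\times\mathbb R^2$ whose likelihood depends only on $u^\top v$. The transformations $(u,v)\mapsto(g^{-\top}u,gv)$, $g\in GL_2(\mathbb R)$, preserve the likelihood, so they are natural moves. Their orbits have Lebesgue measure zero, which rules out the textbook formula. When $u^\top v\neq0$, the state is fixed by exactly the matrices

$$h_\tau=I+(\tau-1)\Big(I-\frac{vu^\top}{u^\top v}\Big),\qquad \tau\neq0 .$$

The SGS rule averages over this subgroup with its Haar probability measure. The subgroup is not compact, so no such measure exists.

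Mixtures raise a second difficulty. A robot pose $x\in SE(2)$ can be perturbed in the world frame, $x\mapsto gx$, or in the body frame, $x\mapsto xg^{-1}$. The two groups of transformations share only the identity, yet each can undo every move of the other. A rule that considers only the group actually used will reject unnecessarily. In general, two orbits may even agree on one region and separate elsewhere.

To state the problem, let $P$ be the target and $Q$ the proposal kernel on a space $W$. Define the *flow* $M(dw,dy)=P(dw)Q(dy\mid w)$, and let $M^T$ be its image under $(w,y)\mapsto(y,w)$. An acceptance rule may depend on all the random choices made in the current step. It keeps a part $M'\le M$ of the flow, and it satisfies detailed balance exactly when $M'$ is symmetric. In that case $M'\le M\wedge M^T$, where $\wedge$ denotes the minimum of two measures. We call a rule **optimal** if

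$$M'=M\wedge M^T. \tag{1}$$

An optimal rule satisfies detailed balance. Among reversible rules for the same proposal, it has the largest Dirichlet form $\frac12\int(f(w)-f(y))^2\,dM'$, and hence the largest (right) spectral gap. It also has the smallest asymptotic variance for every $f\in L^2(P)$ (Tierney, 1998). We want an explicit optimal rule for group moves.

The closest work is SGS, whose method of pushing the flow forward from $W\times G$ to $W\times W$ we also use. Gibbs-type group moves go back to Liu and Sabatti (2000); see also Hobert and Marchev (2008). The involutive framework (Green, 1995; Andrieu et al., 2020; Neklyudov et al., 2020; Glatt-Holtz et al., 2020; Cornish and Wang, 2026) yields an explicit ratio on $W\times G$, but does not evaluate the ratio on $W\times W$. Nikzad and Koivisto (2026) pair different mixture components within that framework. It is well known that integrating out auxiliary variables improves the Peskun order (Tierney, 1998; Titsias and Papaspiliopoulos, 2018), and Grazzi et al. (2026) study such marginalized kernels for random step sizes. When the components have densities with respect to a common measure, one simply adds them, as in the balance heuristic of Veach and Guibas (1995). Our difficulty is that no such measure is given.

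For one group, the orbit measures used below are a concrete case of the decomposition of groupoid Haar measures (Hahn, 1978; Renault, 1991). We prove the properties we need, but do not claim them as new. Our contributions are the comparison of these measures across different groups, the resulting optimal rules, and the comparisons in Section 6.

## 3 METROPOLIS-HASTINGS WITH ARBITRARY GROUP ACTIONS

Throughout, $W$ is a standard Borel space. Groups are locally compact, Hausdorff and second countable. Actions and densities are jointly Borel. A group $G$ has a left Haar measure $\mu$ and a modular function $\Delta$, with $\mu(Ag)=\Delta(g)\mu(A)$.

A $\sigma$-finite measure $\lambda$ on $W$ is *quasi-invariant* if every $g\in G$ preserves its null sets. It then has a Borel Jacobian $J:G\times W\to(0,\infty)$ such that

$$\lambda(gA)=\int_AJ(g,w)\,\lambda(dw),\qquad J(gk,w)=J(g,kw)\,J(k,w) \tag{2}$$

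for all $g,k,w$ and Borel $A$. Relative invariance is the special case $J(g,w)=\chi(g)$.

The isotropy subgroup $G_w=\{h:hw=w\}$ is closed. We fix left Haar measures $\beta_w$ on these subgroups, depending measurably on $w$. They may be infinite, and their normalization is arbitrary.

### 3.1 Moves from One Group

Let $q(g\mid w)$ be a proposal density with respect to $\mu$. For $y=gw$, define the forward and backward integrals

$$F(w,y)=\int_{G_w}\frac{q(gh\mid w)}{J(gh,w)}\,\beta_w(dh),\qquad
B(w,y)=\int_{G_w}\frac{q((gh)^{-1}\mid y)}{\Delta(gh)}\,\beta_w(dh). \tag{3}$$

By left invariance of $\beta_w$, neither depends on which $g$ with $gw=y$ is used.

Write $P=p\lambda+P^\perp$ for the Lebesgue decomposition of $P$. We choose $p$ finite, and equal to zero on a $\lambda$-null set $S$ that carries $P^\perp$. In most applications $P^\perp=0$.

**Procedure 1.** From the state $w$:

1. Draw $g$ from $q(\cdot\mid w)\mu$ and put $y=gw$. Reject if $p(w)p(y)=0$.
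2. Compute $\alpha=\dfrac{p(y)\,B(w,y)}{p(w)\,F(w,y)}$.
3. Move to $y$ with probability $\min\{1,\alpha\}$.

If $G_w$ is compact and $J=\chi$, then $\chi$ and $\Delta$ equal one on $G_w$. They come out of the integrals, and we recover the SGS formula. In the first example of Section 2, $J=\Delta=1$ and

$$\alpha=\frac{p(y)\int q(h_\tau^{-1}g^{-1}\mid y)\,d\tau/|\tau|}{p(w)\int q(gh_\tau\mid w)\,d\tau/|\tau|}.$$

### 3.2 Overlapping Mixtures of Group Moves

Now let countably many groups $G_i$ act on $W$. Each has its own $\lambda_i,J_i,q_i,p_i,S_i,F_i,B_i$. At state $w$, group $i$ is selected with probability $a_i(w)\geq0$. Put $X_i=\{p_i>0\}$.

The integrals $F_i$ cannot simply be added, because they are densities with respect to different measures. To identify these measures, call $\psi\ge0$ a *cutoff* if $\int_{G_w}\psi(gh,w)\,\beta_w(dh)=1$ for all $g$ and $w$. An explicit Borel cutoff is given in the supplement. The *orbit measure* at $w$ is

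$$\ell_w(A)=\int_G\mathbb 1_A(gw)\,J(g,w)\,\psi(g,w)\,\mu(dg). \tag{4}$$

For $\lambda$-almost every $w$, it is independent of $\psi$, and the proposed state has law $F(w,y)\,\ell_w(dy)$.

Define the *overlap constants*

$$c_{ij}(w)=\frac{\int_Ap_j\,d\ell_{j,w}}{\int_Ap_i\,d\ell_{i,w}}, \tag{5}$$

where $A\subset G_iw\cap G_jw\cap X_i\cap X_j$ is any Borel set for which the denominator is positive and finite. If there is no such set, put $c_{ij}(w)=0$. Theorem 3 below shows that the choice of $A$ does not matter.

**Procedure 2.** From the state $w$:

1. Draw $i$ with probability $a_i(w)$, draw $g$ from $q_i(\cdot\mid w)\mu_i$, and put $y=gw$. Reject if $p_i(w)p_i(y)=0$.
2. With $I=\{j:\ y\in G_jw,\ p_j(w)p_j(y)>0,\ c_{ij}(w)>0\}$, compute
$$\alpha=\frac{\sum_{j\in I}c_{ij}(w)\,a_j(y)\,B_j(w,y)/p_j(w)}{\sum_{j\in I}c_{ij}(w)\,a_j(w)\,F_j(w,y)/p_j(y)}. \tag{6}$$
3. Move to $y$ with probability $\min\{1,\alpha\}$.

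Both procedures reject if $\alpha$ is undefined. For $P$-almost every $w$, this has probability zero.

If the groups share a quasi-invariant $\lambda$ and $P=p\lambda$, one may take $c_{ij}(w)=\ell_{j,w}(A)/\ell_{i,w}(A)$ with $A\subset G_iw\cap G_jw$. The target then enters (6) only through $p(y)/p(w)$.

### 3.3 Correctness and Optimality

For any target $P$, a quasi-invariant measure is given by

$$\bar P(A)=\int_GP(g^{-1}A)\,r(g)\,\mu(dg), \tag{7}$$

where $r$ is a strictly positive probability density on $G$.

**Theorem 1.** *Procedure 1 satisfies detailed balance and is optimal whenever $P\ll\lambda$. With $\lambda=\bar P$, the same holds for every target $P$.*

For mixtures we need one condition, which concerns each group separately.

**Assumption 1.** *For each $i$, the measure $a_i(w)P(dw)$ is absolutely continuous with respect to the $G_i$-quasi-invariant measure $\lambda_i$.*

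This always holds in the setting of SGS. It also permits targets with strata of different dimensions, with different groups used on different strata. If no choice of $\lambda_i$ satisfies it, then $G_i$ is being used on a set of positive probability to which its own moves can never return (see the proof of Theorem 1).

**Theorem 2 (main result).** *Under Assumption 1, Procedure 2 satisfies detailed balance and is optimal.*

The proof rests on the following fact, in which no relation between the two actions is assumed.

**Theorem 3 (rigidity of overlaps).** *Let $G_1,G_2$ act on $W$ with quasi-invariant measures $\lambda_1,\lambda_2$. Suppose that $\nu=u_1\lambda_1=u_2\lambda_2$ for Borel functions $u_1,u_2:W\to[0,\infty)$. Then there is a Borel function $c:W\to[0,\infty)$ such that, for $\nu$-almost every $w$, either $u_1\ell_{1,w}$ vanishes on $G_1w\cap G_2w$, or*

$$u_2\,\ell_{2,w}=c(w)\,u_1\,\ell_{1,w}\quad\text{on }G_1w\cap G_2w .$$

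For smooth actions, linear algebra at the current state removes the constants. Let $W$ be a Riemannian manifold, and let every $\lambda_j$ be its volume $\lambda$. Let each $G_j$ be a Lie group acting smoothly, with a left-invariant metric whose volume is $\mu_j$. Write $d_j(w)$ for the rank of the derivative of $g\mapsto gw$ at the identity. Write $D_j(w)$ for the product of its non-zero singular values, an empty product being one. Normalize $\beta_{j,w}$ to be the Riemannian volume of $G_{j,w}$ divided by $D_j(w)$.

**Corollary 1.** *In this setting, with $P=p\lambda$, the optimal ratio for a move $w\to y$ drawn from group $i$ is*

$$\alpha=\frac{p(y)\sum_ja_j(y)B_j(w,y)}{p(w)\sum_ja_j(w)F_j(w,y)},$$

*where both sums run over the $j$ with $y\in G_jw$ and $d_j(w)=d_i(w)$.*

## 4 EXPLOITING SYMMETRIES

SGS cancel a factor $f$ of the target by proposing $g$ with density proportional to $\chi(g)f(gw)$. With $f=p$, this is the generalized Gibbs move of Liu and Sabatti (2000). When $G_w$ is non-compact, such a density cannot be normalized, because $\beta_w$ has infinite mass. A cutoff repairs the construction.

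**Proposition 1.** *Let $f\ge0$ satisfy $0<Z(w):=\int f\,d\ell_w<\infty$, and put*

$$q(g\mid w)=f(gw)\,J(g,w)\,\psi(g,w)/Z(w).$$

*Then, for $\lambda$-almost every $w$ and all $y\in Gw$,*

$$F(w,y)=f(y)/Z(w),\qquad B(w,y)=f(w)/Z(w).$$

Suppose that $p=f\,f_{\rm inv}\,f_{\rm rest}$, where $f_{\rm inv}$ is $G$-invariant. The ratio in Procedure 1 then reduces to $f_{\rm rest}(y)/f_{\rm rest}(w)$. In particular, $f=p$ gives a rejection-free move whenever $p$ is integrable along orbits.

## 5 THE SLAM PROBLEM

In planar SLAM, the state consists of poses $x_1,\dots,x_T\in SE(2)$ and landmark positions. The SGS move at time $t$ applies $g\in SE(2)$ to all poses from time $t$ onward and to the landmarks anchored to them. We can add a body-frame move, which applies $x_tg^{-1}x_t^{-1}$ to the same variables.

Express the other moving variables relative to $x_t$. This change of coordinates preserves the product of Haar and Lebesgue measures. The two actions become $x_t\mapsto gx_t$ and $x_t\mapsto x_tg^{-1}$, with everything else fixed. Both are free and have $J=\Delta=1$. Both orbit measures are Haar measure in $x_t$, so their overlap constant is one. Orbits of moves at other times, or of single landmarks, meet this orbit only at the current state.

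Let the two moves have weights $a,\tilde a$ and densities $q,\tilde q$. Theorem 2 gives the optimal ratio for a proposed state $w'$:

$$\alpha=\frac{p(w')}{p(w)}\cdot
\frac{a(w')\,q(x_tx_t'^{-1}\mid w')+\tilde a(w')\,\tilde q(x_t^{-1}x_t'\mid w')}
{a(w)\,q(x_t'x_t^{-1}\mid w)+\tilde a(w)\,\tilde q(x_t'^{-1}x_t\mid w)}.$$

This improves on SGS even when all their assumptions hold. Take a single pose, $p>0$ and $a=\tilde a=\frac12$. The groups are the two factors of $SE(2)\times SE(2)$. They act freely and properly and intersect trivially, so Assumptions 1–3 of SGS are satisfied. Let $q=\tilde q$ be positive exactly when the rotation angle lies in $(0,\pi)$. The SGS rule then rejects every proposal, whereas the ratio above is almost surely positive.

The example also shows that a negligible intersection of groups does not imply a negligible intersection of orbits. The proof of Theorem 2 in SGS uses that implication. Their detailed balance conclusion remains true, because each component's accepted flow is symmetric on its own.

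## 6 COMPARISON WITH THE INVOLUTIVE RULE

For one group, the involution $(w,g)\mapsto(gw,g^{-1})$ gives the ratio

$$\alpha_{\rm inv}=\frac{p(gw)\,J(g,w)\,q(g^{-1}\mid gw)}{p(w)\,\Delta(g)\,q(g\mid w)}.$$

Accepting with probability $\min\{1,\alpha_{\rm inv}\}$ is reversible without properness (Andrieu et al., 2020, Theorem 3 and Propositions 1–2). We call this the *involutive rule*.

One might expect it to lose nothing for *symmetric* proposals, meaning state-independent ones with $q(g^{-1})=\Delta(g)q(g)$. This is true for proper actions. In general it depends on the orbits.

**Proposition 2.** *Let $q>0$ be symmetric, and let $P=p\lambda$ with $p>0$. The involutive rule is optimal if and only if $G/G_w$ carries a non-zero invariant Radon measure for $\lambda$-almost every $w$.*

The loss can be exponential, simultaneously for all targets with a density. Let $SL_d(\mathbb R)$ act on the unit sphere of $\mathbb R^d$ by $g\cdot w=gw/|gw|$, and let $\lambda$ be the uniform probability measure. This action is not proper, so the SGS rule is unavailable.

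**Theorem 4.** *For every $d$ divisible by 4, there is a compactly supported symmetric proposal density on $SL_d(\mathbb R)$ such that, for every target $P=p\lambda$:*

1. *the involutive rule has spectral gap at most $8d\,(4/5)^{d/2}$;*
2. *Procedure 1 has spectral gap at least $1/\|p\|_\infty$.*

## 7 CONCLUSIONS AND FUTURE WORK

The optimal acceptance probability for a countable mixture of group moves is determined by two isotropy integrals per group and one constant per pair of overlapping orbits. Properness, relative invariance and restrictions on overlap are all unnecessary.

The optimality is per step, and the integrals may be expensive to evaluate. When their cost is repaid is a question for particular models. As in SGS, irreducibility must be checked separately.

## SUPPLEMENTARY MATERIAL — PROOFS

We use three standard facts.

**Measurability.** A standard Borel $G$-space embeds equivariantly as a Borel subset of a compact metrizable space with a continuous action (Varadarajan, 1963). Hence each $G_w$ is closed and $E=\{(w,gw):w\in W,\ g\in G\}$ is Borel. There is a Borel map $k:E\to G$ with $k(w,y)w=y$ (Kechris, 1995, Theorem 18.18). The map $w\mapsto G_w$ is Borel, and Haar measures can be chosen continuously on the space of closed subgroups (Auslander and Moore, 1966; Williams, 2007, Appendix H). So the $\beta_w$ can be chosen to form a Borel kernel, and $F,B$ are Borel on $E$. When a pair $(w,y)$ is understood, $k$ means $k(w,y)$.

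**Jacobians.** Every quasi-invariant measure has a Borel Jacobian satisfying (2) everywhere. This is Mackey's cocycle theorem (Varadarajan, 1985, Lemma 5.26; see Avraham-Re'em and Björklund, 2026, Section 2.2).

**Weil's formula** (Folland, 1995, Section 2.6). Let $H\le G$ be closed, with left Haar measure $\beta$ and modular function $\Delta_H$. Put $\delta=\Delta_H/\Delta$ on $H$. There are a continuous $\rho>0$ on $G$ with $\rho(gh)=\rho(g)\delta(h)$, and a Radon measure $\omega$ on $G/H$, such that for Borel $f\ge0$,

$$\int_Gf\rho\,d\mu=\int_{G/H}\int_Hf(gh)\,\beta(dh)\,\omega(d(gH)). \tag{8}$$

The space $G/H$ has a non-zero invariant Radon measure exactly when $\delta\equiv1$. We write $\delta_w$ for $\delta$ when $H=G_w$.

Let $\theta(w,g)=(w,gw)$ and $t(w,g)=(gw,g^{-1})$. Then $\theta\circ t$ is $\theta$ followed by transposition. By (2) and the inversion formula $\int f(g^{-1})\,d\mu=\int f\Delta^{-1}\,d\mu$, the involution $t$ sends $\gamma\cdot(\lambda\otimes\mu)$ to $\gamma^t\cdot(\lambda\otimes\mu)$, where

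$$\gamma^t(w,g)=\gamma(gw,g^{-1})\,J(g,w)/\Delta(g). \tag{9}$$

### Orbit Measures

**Lemma 1.** *The set $W_0=\{w:J(h,w)=\delta_w(h)\text{ for all }h\in G_w\}$ is Borel, invariant and $\lambda$-conull.*

*Proof.* By (2), $J(\cdot,w)/\delta_w$ is a Borel homomorphism $G_w\to(0,\infty)$. If such a homomorphism is almost everywhere constant, it is identically one: compare its values at $h$ and $h_0h$ for a typical $h$. Thus $W_0$ is the set where $\int|J(h,w)/\delta_w(h)-1|\,\beta_w(dh)=0$. This set is Borel, because $\Delta_{G_w}(h)$ is a ratio of $\beta_w$-integrals and hence jointly Borel. It is invariant because $J(khk^{-1},kw)=J(h,w)$ and $\delta_{kw}(khk^{-1})=\delta_w(h)$.

Choose a strictly positive probability density $\gamma$ on $W\times G$. Under any probability density $\eta$ on $W\times G$, formula (8) shows that, given $\theta(w,g)=(w,y)$, we have $g=kh$ with $h$ distributed proportionally to

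$$\eta(w,kh)\,\delta_w(h)^{-1}\beta_w(dh). \tag{10}$$

The resulting law of $g$ does not depend on the representative $k$. We compute it in two ways for $\eta=\gamma^t$.

First, (9) and (10) show that the law of $h$ is proportional to

$$\gamma(y,(kh)^{-1})\,\frac{J(h,w)}{\delta_w(h)}\,\Delta(h)^{-1}\beta_w(dh).$$

Second, $(y,g^{-1})$ has density $\gamma$. So, given $(w,y)$, we have $g^{-1}=k^{-1}h'$ with $h'$ distributed proportionally to $\gamma(y,k^{-1}h')\,\delta_y(h')^{-1}\beta_y(dh')$. Here $h'=kh^{-1}k^{-1}$. This substitution turns $\delta_y(h')^{-1}$ into $\delta_w(h)$, and $\beta_y(dh')$ into a multiple of $\Delta_{G_w}(h)^{-1}\beta_w(dh)$. The law of $h$ is therefore proportional to

$$\gamma(y,(kh)^{-1})\,\Delta(h)^{-1}\beta_w(dh).$$

Conditional laws are almost surely unique, and $\gamma>0$. Hence, almost surely, $J(\cdot,w)/\delta_w$ is $\beta_w$-almost everywhere constant, so $w\in W_0$. The law of $w$ under $\gamma^t$ is equivalent to $\lambda$, which finishes the proof. □

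To construct a cutoff, take relatively compact open sets $U_n\uparrow G$. Let $n=n(g,w)$ be the least index with $\beta_w(g^{-1}U_n)>0$, and put

$$\psi(g,w)=\mathbb 1_{U_n}(g)\big/\beta_w(g^{-1}U_n).$$

Both $n$ and the denominator depend on $g$ only through $gG_w$, so $\psi$ is a Borel cutoff.

From now on, set $\ell_w=0$ for $w\notin W_0$. This affects the procedures only on a $P$-null set of states. Let $L(dw,dy)=\lambda(dw)\,\ell_w(dy)$.

**Lemma 2.**

*(a) For $w\in W_0$, the measure $\ell_w$ is non-zero, $\sigma$-finite and independent of $\psi$. For Borel $f\ge0$,*

$$\int_Gf(g)J(g,w)\,\mu(dg)=\int\!\!\int_{G_w}f(kh)\,\beta_w(dh)\,\ell_w(dy). \tag{11}$$

*(b) For any Borel $q\ge0$, the image of $q(g\mid w)\,\lambda(dw)\mu(dg)$ under $\theta$ is $FL$, and $(FL)^T=BL$.*

*(c) There is a Borel $s:E\to(0,\infty)$ with $\ell_y=s(w,y)\,\ell_w$ and $s(w,y)s(y,z)=s(w,z)$.*

*(d) For $w\in W_0$ and $y\in Gw$, we have $B(w,y)=s(w,y)F(y,w)$. Moreover, $L^T=sL$.*

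*(e) There is a Borel $e:E\to(0,1]$ with $\int e(w,y)\,\ell_w(dy)\le1$ for all $w$.*

*Proof.* (a) By Lemma 1 and (2), $J(\cdot,w)/\rho$ is constant on cosets of $G_w$. So (8) gives (11), with $\ell_w$ replaced by the image of $(J/\rho)\,\omega$ under the Borel injection $gG_w\mapsto gw$. Taking $f(g)=\psi(g,w)\mathbb 1_A(gw)$ identifies this image with (4).

(b) Apply (11) to $q(g\mid w)/J(g,w)$ times a test function of $(w,gw)$, and integrate over $w$. For the transpose, use (9) and apply (11) in the same way to $q(g^{-1}\mid gw)/\Delta(g)$.

(c) Off $W_0$, take $s=1$. For $w\in W_0$, the measure $\beta_y$ is $m$ times the image of $\beta_w$ under $h\mapsto khk^{-1}$. The constant $m=\int\psi(k^{-1}h'k,w)\,\beta_y(dh')$ is positive, finite and Borel in $(w,y)$. The function $g\mapsto\psi(gk,w)/m$ is a cutoff at $y$. Use it in (4), write $J(g,y)=J(gk,w)/J(k,w)$, and translate by $k$ on the right. This gives $\ell_y=s\,\ell_w$ with

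$$s(w,y)=\frac1{m\,J(k,w)\,\Delta(k)}.$$

The product rule follows because the measures are non-zero and $\sigma$-finite.

(d) Substitute $h'=khk^{-1}$ in the definition of $F(y,w)$, and then invert $h$:

$$\begin{aligned}
F(y,w)&=m\,J(k,w)\int q(hk^{-1}\mid y)\,\delta_w(h)^{-1}\beta_w(dh)\\
&=m\,J(k,w)\int q((kh)^{-1}\mid y)\,\Delta(h)^{-1}\beta_w(dh)=\frac{B(w,y)}{s(w,y)}.
\end{aligned}$$

For $q=J\psi$ we have $F\equiv1$, hence $B=s$. Part (b) then gives $L^T=sL$.

(e) Take a strictly positive probability density $q$ and put $e=\min\{1,F\}$. □

### Proof of Theorem 3

The argument is modelled on the Fubini proof that Haar measure is unique. Exchanges of the base point play the role of translations.

Let $R=E_1\cap E_2$. This is a Borel equivalence relation with classes $O(w)=G_1w\cap G_2w$. Let $\pi^n_w$ be the restriction of $u_n\ell_{n,w}$ to $O(w)$, for $n=1,2$. Then

$$\nu(dw)\,\pi^n_w(dx)=\mathbb 1_R(w,x)\,u_n(w)u_n(x)\,L_n(dw,dx).$$

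The factor in front of $L_n$ is symmetric. Lemma 2(c,d) therefore gives, for $x\in O(w)$ and Borel $\phi\ge0$,

$$\pi^n_x=s_n(w,x)\,\pi^n_w,\qquad
\iint\phi(x,w)\,\pi^n_w(dx)\nu(dw)=\iint\phi(w,x)\,s_n(w,x)\,\pi^n_w(dx)\nu(dw). \tag{12}$$

Put $\sigma=s_1s_2$ on $R$, and define a measure on triples of equivalent points by

$$\Theta(dw,dx,dy)=\nu(dw)\,\pi^1_w(dx)\,\pi^2_w(dy).$$

For Borel $f\ge0$, apply (12) with $n=1$ to $\phi(a,b)=\int f(a,b,y)\,\pi^2_b(dy)$, and use $\pi^2_x=s_2(w,x)\pi^2_w$. This gives the first identity below. Exchanging the roles of the groups gives the second:

$$\int f(x,w,y)\,d\Theta=\int f(w,x,y)\,\sigma(w,x)\,d\Theta,\qquad
\int f(y,x,w)\,d\Theta=\int f(w,x,y)\,\sigma(w,y)\,d\Theta .$$

Apply the first identity, then the second, then the first again. By the product rule for $\sigma$,

$$\begin{aligned}
\int f(w,y,x)\,d\Theta&=\int f(x,y,w)\,\sigma(w,x)\,d\Theta\\
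&=\int f(x,w,y)\,\sigma(y,x)\sigma(w,y)\,d\Theta=\int f(x,w,y)\,\sigma(w,x)\,d\Theta\\
&=\int f(w,x,y)\,\sigma(x,w)\sigma(w,x)\,d\Theta=\int f(w,x,y)\,d\Theta .
\end{aligned}$$

Thus $\Theta$ is symmetric in its last two coordinates.

With $e_n$ from Lemma 2(e), put

$$\varphi_w(x)=\frac{\min\{e_1(w,x),e_2(w,x)\}}{1+u_1(x)+u_2(x)}.$$

This function is positive on $O(w)$ and integrable under both $\pi^n_w$. Apply the symmetry to $f=\mathbb 1_C(w)\,\varphi_w(x)\varphi_w(y)\,\mathbb 1_A(y)$. Since $C$ is arbitrary, for each Borel $A$ and $\nu$-almost every $w$,

$$\pi^1_w(\varphi_w)\;\pi^2_w(\varphi_w\mathbb 1_A)=\pi^2_w(\varphi_w)\;\pi^1_w(\varphi_w\mathbb 1_A).$$

Both sides are finite measures in $A$. Using a countable generating algebra, we obtain one null set outside which the identity holds for all $A$. If $\pi^1_w\ne0$, it follows that $\pi^2_w=c(w)\pi^1_w$, where

$$c(w)=\pi^2_w(\varphi_w)\big/\pi^1_w(\varphi_w). \tag{13}$$

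Set $c(w)=0$ when $\pi^1_w=0$. The function $c$ is Borel. □

### Proofs of Theorems 1 and 2

*Proof of Theorem 2.* Write $M=\sum_jM_j$, where $M_j$ is the flow proposed by group $j$. Assumption 1 gives $a_jP=a_jp_j\lambda_j$. By Lemma 2(b),

$$M_j=a_j(w)p_j(w)F_j\,L_j,\qquad M_j^T=a_j(y)p_j(y)B_j\,L_j .$$

Put $R_j=E_j\cap(X_j\times X_j)$, and let $\Pi_j$ be the $\sigma$-finite measure $p_j(w)p_j(y)L_j$. On $R_j$ define

$$f_j^+=a_j(w)F_j/p_j(y),\qquad f_j^-=a_j(y)B_j/p_j(w),$$

and set both to zero elsewhere. The restrictions of $M_j$ and $M_j^T$ to $R_j$ are then $f_j^+\Pi_j$ and $f_j^-\Pi_j$.

*Step 1: moves that must be rejected.* The set $N=\bigcup_j(X_j^c\setminus S_j)$ is $P$-null. Let $\Omega=N^c\times N^c$. Outside $\Omega$, the measure $M$ is carried by $N^c\times N$ and $M^T$ by $N\times N^c$. So $M\wedge M^T$ vanishes outside $\Omega$.

Both marginals of $M_j$ are absolutely continuous with respect to $\lambda_j$, the second by quasi-invariance. They therefore vanish on $S_j$, which gives $M_j(\Omega\setminus R_j)=0$. Conversely, $\Pi_j(N\times W)=0$ and $\Pi_j^T=s_j\Pi_j$, so $\Pi_j$ is carried by $\Omega$. Thus $R_j$ and $\Omega$ agree up to an $M_j$-null set. Both sets are symmetric, so

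$$M|_\Omega=\sum_jf_j^+\Pi_j,\qquad M^T|_\Omega=\sum_jf_j^-\Pi_j. \tag{14}$$

*Step 2: comparing components.* Fix $i$ and $j$. Apply Theorem 3 with

$$\nu=P|_{X_i\cap X_j},\qquad u_1=p_i\mathbb 1_{X_j},\qquad u_2=p_j\mathbb 1_{X_i}.$$

It shows that, for $\nu$-almost every $w$, the ratio (5) is independent of $A$ and equals (13). Split $R_j$ into three parts:

- The set $R_j\setminus R_i$ is $\Pi_i$-null.
- The set of $(w,y)\in R_i\cap R_j$ with $\pi^1_w=0$ is also $\Pi_i$-null.
- On the rest of $R_i\cap R_j$, Theorem 3 gives $\Pi_j=c_{ij}(w)\,\Pi_i$.

Hence the part of $\Pi_j$ that is absolutely continuous with respect to $\Pi_i$ is $c_{ij}(w)\mathbb 1_{R_j}\Pi_i$.

*Step 3: the accepted flow.* There are countably many $j$, so a single $\Pi_i$-null set carries all the singular parts. On the complement of that set in $\Omega$, (14) shows that $M$ and $M^T$ have $\Pi_i$-densities

$$\hat F_i=\sum_jc_{ij}f_j^+,\qquad \hat B_i=\sum_jc_{ij}f_j^-,$$

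with the convention $0\cdot\infty=0$. These are the denominator and numerator of (6). They are finite $\Pi_i$-almost everywhere, because $M$ is finite.

Let $A^*=d(M\wedge M^T)/dM$. Then $A^*\hat F_i=\min\{\hat F_i,\hat B_i\}$ holds $\Pi_i$-almost everywhere. Since $c_{ii}=1$ holds $\Pi_i$-almost everywhere, we have $\hat F_i\ge f_i^+>0$ for $M_i$-almost every pair in $R_i$. On those pairs, the procedure accepts with probability $A^*$. For $M_i$-almost every other pair it rejects, and there $A^*=0$ by Step 1. The accepted flow is therefore

$$\sum_iA^*M_i=A^*M=M\wedge M^T,$$

which is (1).

Finally, suppose the groups share $\lambda$ and $P=p\lambda$. Theorem 3 with $u_1=u_2=1$ shows that the constants $\ell_{j,w}(A)/\ell_{i,w}(A)$ are well defined. They agree with (5) whenever $p\,\ell_{i,w}$ charges $G_iw\cap G_jw$. In the remaining case, a move from group $i$ almost surely misses $G_jw\cap\{p>0\}$. This justifies the last paragraph of Section 3.2. □

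*Proof of Theorem 1.* If $P\ll\lambda$, apply Theorem 2 with one group.

Now let $P$ be arbitrary and $\lambda=\bar P$. A set $A$ is $\bar P$-null exactly when $P(g^{-1}A)=0$ for $\mu$-almost every $g$. This shows that $\bar P$ is quasi-invariant and, by Fubini's theorem, that $M(W\times S)=0$. In words, no move enters $S$.

Write $M=M_{\rm ac}+M_\perp$ for the flows starting from $p\lambda$ and from $P^\perp$. The measures $M_{\rm ac}$ and $M_{\rm ac}^T$ are carried by $S^c\times S^c$, while $M_\perp$ is carried by $S\times S^c$ and $M_\perp^T$ by $S^c\times S$. Therefore

$$M\wedge M^T=M_{\rm ac}\wedge M_{\rm ac}^T.$$

Procedure 1 rejects every move from $S$. If $p\lambda=0$, we are done. Otherwise, apply the first case to the normalization of $p\lambda$. □

### Proof of Corollary 1

First consider one group and drop its index. The stated normalization of $\beta_w$ is Borel. Indeed, $d$ and $D$ are Borel. Also, the ratio of any Borel choice of $\beta_w$ to the Riemannian volume of $G_w$ is a pointwise limit: divide its mass on the ball of radius $1/n$ about the identity by the volume of the Euclidean ball of that radius in dimension $\dim G-d(w)$.

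Fix $w\in W_0$. The orbit $Gw$ is an injectively immersed manifold of dimension $d=d(w)$, and its volume is the restriction of Hausdorff measure $\mathcal H^d$. Let $n(g)>0$ be the normal Jacobian of the submersion $g\mapsto gw$ onto the orbit. The function $v(g)=D(w)J(g,w)/n(g)$ is positive and continuous, and equals one at the identity. The coarea formula gives

$$\int fJ\,d\mu=\int_{Gw}\int_{G_w}f(kh)\,v(kh)\,\beta_w(dh)\,\mathcal H^d(dy).$$

Comparison with (11) shows that $\ell_w$ has an $\mathcal H^d$-density whose value at $gw$ is $v(g)$, for $\mu$-almost every $g$. By continuity, $v$ is constant on every coset of $G_w$. Thus $\ell_w=v(w,\cdot)\,\mathcal H^d|_{Gw}$, with a positive density that is continuous in the manifold topology of the orbit and satisfies $v(w,w)=1$. Evaluating the densities in $\ell_y=s(w,y)\ell_w$ at $y$ gives

$$s(w,y)=1/v(w,y). \tag{15}$$

Now take two groups $i,j$, and use the constants (13) with $u_1=u_2=1$. If $d_j(w)<d_i(w)$, then $G_jw$ is $\ell_{i,w}$-null, so almost surely $y\notin G_jw$. If $d_j(w)>d_i(w)$, then $G_iw$ is $\ell_{j,w}$-null, so $c_{ij}(w)=0$.

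It remains to consider the symmetric set $R_==\{(w,y)\in E_i\cap E_j:d_i(w)=d_j(w)\}$. By Theorem 3, $v_j(w,y)=c_{ij}(w)\,v_i(w,y)$ for $L_i$-almost every $(w,y)\in R_=$. For almost every such pair, (15) gives

$$\ell_{j,y}=\frac{\ell_{j,w}}{v_j(w,y)}=\frac{\ell_{i,w}}{v_i(w,y)}=\ell_{i,y}\neq0\qquad\text{on }O(y)=O(w).$$

Hence $c_{ij}(y)=1$. Since $L_i^T$ is equivalent to $L_i$, we also have $c_{ij}(w)=1$ for $L_i$-almost every $(w,y)\in R_=$. Substituting into (6) gives the result. □

### Proofs of Propositions 1 and 2

*Proof of Proposition 1.* By (4), $q$ is a probability density. The cutoff property gives $F(w,y)=f(y)/Z(w)$. Lemma 2(c) gives $Z(y)=s(w,y)Z(w)$. By Lemma 2(d), $B(w,y)=s(w,y)f(w)/Z(y)=f(w)/Z(w)$. □

*Proof of Proposition 2.* Condition on $(w,y)$ and write $g=kh$. By (11), $h$ has the strictly positive $\beta_w$-density $q(kh)/(J(kh,w)F(w,y))$. Symmetry of $q$ gives

$$\alpha_{\rm inv}=\frac{p(y)}{p(w)}\,J(k,w)\,\delta_w(h),\qquad B(w,y)=\int q(kh)\,\beta_w(dh).$$

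So the conditional mean of $\alpha_{\rm inv}$ is the optimal ratio $\alpha$.

If $\delta_w\equiv1$, then $\alpha_{\rm inv}=\alpha$. Otherwise $\delta_w$ is a non-trivial continuous homomorphism into $(0,\infty)$, and it takes arbitrarily large and arbitrarily small values on non-empty open sets. Both $\alpha_{\rm inv}<1$ and $\alpha_{\rm inv}>1$ then have positive conditional probability, and

$$\mathbb E\big[\min\{1,\alpha_{\rm inv}\}\mid w,y\big]<\min\{1,\alpha\}.$$

Thus the involutive rule is optimal exactly when $\delta_w\equiv1$ for almost every $w$. By the criterion following (8), this is the stated condition. □

### Proof of Theorem 4

The group is unimodular, and $J(g,w)=|gw|^{-d}$. Consider the Harish-Chandra-type function

$$\Xi(g)=\int J(g,w)^{1/2}\,\lambda(dw).$$

It is continuous and invariant under multiplication by $SO(d)$ on either side. By (2), $\Xi(g^{-1})=\Xi(g)$.

Put $m=d/4$ and $g_0=\operatorname{diag}(2I_{d/2},\tfrac12I_{d/2})$. For uniform $w$, we have $|g_0w|^2=4z+(1-z)/4$ with $z\sim\mathrm{Beta}(m,m)$. This quantity is at least $1/4$. By the Cauchy-Schwarz inequality,

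$$\frac{z(1-z)}{4z+(1-z)/4}=\Big(\frac4{1-z}+\frac1{4z}\Big)^{-1}\le\frac4{25}.$$

Therefore

$$\begin{aligned}
\Xi(g_0)&=(2m-1)\binom{2m-2}{m-1}\int_0^1\frac{(z(1-z))^{m-1}}{(4z+(1-z)/4)^m}\,dz\\
&\le 2m\cdot4^{m-1}\cdot4\Big(\frac4{25}\Big)^{m-1}=\frac{25}8\,d\Big(\frac45\Big)^{d/2}.
\end{aligned}$$

Let $\varepsilon=4d(4/5)^{d/2}$ and

$$C=\{g:\ \Xi(g)<\varepsilon,\ \|g\|<3,\ \|g^{-1}\|<3\},$$

where $\|\cdot\|$ is the operator norm. This set is open and relatively compact, and it contains $g_0$. It is invariant under inversion and under multiplication by $SO(d)$ on either side. Let $q$ be the uniform density on $C$.

*Part 1.* The stationary acceptance rate of the involutive rule is

$$\mathbb E_g\int\min\{p(w),\,J(g,w)p(g\cdot w)\}\,\lambda(dw)\le\mathbb E_g\int\sqrt{p(w)\,p(g\cdot w)\,J(g,w)}\;\lambda(dw).$$

Replace $g$ by $UgV$, where $U$ and $V$ are independent uniform rotations. This leaves the law of $g$ unchanged, and $J(UgV,w)=J(g,Vw)$. Averaging over $U$ and then over $V$ turns the right side into

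$$\Big(\int\sqrt p\,d\lambda\Big)^2\,\mathbb E_g\,\Xi(g)\le\varepsilon .$$

Since $P$ has no atoms, there is a set $A$ with $P(A)=\frac12$. The accepted flow is symmetric, so the Dirichlet form of $\mathbb 1_A$ is $M'(A\times A^c)\le\varepsilon/2$. The variance of $\mathbb 1_A$ is $\frac14$. The spectral gap is therefore at most $2\varepsilon$.

*Part 2.* The law of $g$ is invariant under left multiplication by rotations, so the proposed point is uniform. By Theorem 1, Procedure 1 has accepted flow

$$\min\{p(w),p(y)\}\,\lambda(dw)\lambda(dy)\ \ge\ P(dw)P(dy)/\|p\|_\infty .$$

This is the usual minorization for an independence sampler (Mengersen and Tweedie, 1996). It shows that the Dirichlet form of every $f\in L^2(P)$ is at least $\operatorname{Var}_P(f)/\|p\|_\infty$. □
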